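# Nonlinear Model Order Reduction of Arbitrary Order for a Nonsmooth Semilinear Elliptic PDE on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation $-\Delta y+a\max\{0,y\}=f$ on the unit cube with homogeneous Dirichlet conditions. Even for smooth data, its nonsmoothness limits linear reduced spaces to a fixed algebraic rate. We construct a nonlinear reduced model, based on piecewise rational functions, that has no such limit. For every integer $s\ge0$ and $f\in H^s$, it attains the $H^1$-error $O(n^{-(s+1)/d})$ from $n$ moments of $f$ with $n(\log n)^{C_s}$ exact real operations. This is optimal up to the logarithmic factor, and nothing is assumed about the free boundary. For smooth data, the state and a tracking-type cost are computed to accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ operations. The same holds for the adjoint state under a weak sublevel set condition, which we verify for nonzero analytic right-hand sides.

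**Keywords:** Nonsmooth semilinear elliptic equations, nonlinear model order reduction, Kolmogorov barrier, rational approximation, optimal complexity, optimal control.

## 1 Introduction

This paper is motivated by the optimal control problem

$$
\begin{aligned}
&\min_{(y,\mu)}\ \mathcal J(y,\mu)=\tfrac12\|y-y^d\|_{L^2}^2+\tfrac\sigma2\|\mu\|_{\mathsf A}^2\\
&\text{s.t. }(y,\mu)\in V\times\mathbb R^{n_c},\qquad -\Delta y+a\max\{0,y\}=\mathcal B\mu\ \text{ in }V',
\end{aligned}\tag{P}
$$

where $V:=H_0^1(\Omega)$. The following setting is used throughout.

**Assumption 1.1.**
1) $\Omega=(0,1)^d$ with $d\ge1$, and $a>0$,
2) $\sigma>0$, and $\|\mu\|_{\mathsf A}^2=\mu^T\mathsf A\mu$ with $\mathsf A$ symmetric and positive definite,
3) $\mathcal B\mu=\sum_i\mu_ib_i$ with $b_1,\dots,b_{n_c},y^d\in L^2(\Omega)$.

To allow for discontinuous data, we fix a uniform partition of $\Omega$ into cubes, called *blocks*. A function is *blockwise* $H^s$ if it is $H^s$ on each block, and $\|\cdot\|_{H^s}$ denotes the broken norm. It is *blockwise smooth* or *blockwise analytic* if its restriction to each block has such an extension to a neighborhood of the closed block.

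Optimality conditions for problems of this type were derived in [4, 5]. Bernreuther, Müller and Volkwein [1] applied the reduced basis (RB) method to the state equation and to the system

$$
-\Delta y+a\max\{0,y\}=\mathcal B\mu,\qquad -\Delta p+a\mathbb 1_{\{y>0\}}p=y-y^d,\qquad \mathcal B^*p+\sigma\mathsf A\mu=0. \tag{1}
$$

They proved first-order convergence of the state in the fill distance of the snapshot parameters. Their experiments on the unit square point to the nonsmoothness as the main limit on accuracy. This raises the question of whether that limit belongs to the equation or to the method.

The difficulty is the free boundary $\partial\{y>0\}$. Third derivatives of $y$ jump where $y$ changes sign transversally, and the location of the jump depends on $\mu$. Smooth data do not make the free boundary regular. Indeed, every open set $U\Subset\Omega$ equals $\{y>0\}$ for a smooth state $y\ge0$, whose right-hand side is smooth as well.

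Existing high-order theories do not cover this situation. The width estimates in [7, 16] require holomorphic solution maps. Nonlinear model order reduction (MOR) is surveyed in [14]. For the related obstacle problem, the network constructions in [9] emulate solvers for piecewise linear finite elements and thus retain their discretization error. Rational approximation resolves singularities very efficiently [17], but the constructions in [2, 13] use their location as input. We know of no earlier method for this equation with proven arbitrary order in terms of total work.

Our goal is to construct such a method. The results are as follows.

- For blockwise $H^s$ data, $s\in\mathbb N_0$, we obtain the $V$-error $O(h^{s+1})$ on a uniform mesh of width $h$ with $h^{-d}|\log h|^{C_s}$ operations (Theorem 2.10, Corollary 2.11). Up to the logarithm, this is optimal and equals the complexity of the linear Poisson problem. No regularity, nondegeneracy or measure condition on $\{y=0\}$ is used.
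- For blockwise smooth data, the work is $\varepsilon^{-o(1)}$, and for blockwise analytic data it is $\varepsilon^{-C/\log\log(1/\varepsilon)}$. In contrast, there is a one-parameter family with smooth data for which every linear reduced space needs dimension $c\,\varepsilon^{-2/5}$ (Proposition 2.2).
- For blockwise smooth data, the reduced cost of (P) can be evaluated with $\varepsilon^{-o(1)}$ operations. So can the adjoint and the residual of (1), provided that $|\{|y|\le t\}|\le ct^\gamma$ for some $\gamma>0$ (Theorem 3.1). This condition holds if $\mathcal B\mu$ is blockwise analytic and vanishes identically on no block (Proposition 3.2).

All errors refer to the exact solution. We count exact arithmetic operations and comparisons of real numbers, with data-independent constants available. The exponents $C_s$ are large, and we make no claim about practical run times.

The construction draws on several known ideas. We express fine scales as a function of coarse scales, as for approximate inertial manifolds [11], and separate the scales by an Ewald-type splitting [10]. The fine scales are then given by a few local fixed point steps. The main task is to carry out these steps without a fine mesh. Newman's construction [17] handles the max term. For the integrations, we show that rational functions are approximately closed under integration, with polynomial growth of their size. This uses a complex variant of the encoding of roots by signs of derivatives in Thom's lemma, cf. [8].

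Section 2 treats the state equation, and Section 3 the optimal control problem. Section 4 contains concluding remarks.

## 2 MOR for the State Equation

To cover the state and the adjoint at once, we consider

$$
-\Delta y+a_+\max\{0,y\}+a_-\min\{0,y\}=f\quad\text{in }V' \tag{2}
$$

with measurable coefficients $0\le a_\pm\le a$. The state equation is the case $a_+=a$, $a_-=0$. Functions on $\Omega$ are identified with their extensions to $\mathbb R^d$ that are odd and 2-periodic in each variable. Unless indicated otherwise, $C$ depends only on $d$ and $a$.

Set $\kappa:=a/2$ and $\mathcal A:=-\Delta+\kappa$ with Dirichlet conditions. Then (2) reads $y=\mathcal A^{-1}\Phi(y)$, where

$$
\Phi(u):=f+(\kappa-a_+)\max\{0,u\}+(\kappa-a_-)\min\{0,u\}
$$

is pointwise $\kappa$-Lipschitz. Comparison with the supersolution $1-\cosh(\sqrt\kappa(x_1-\frac12))/\cosh(\sqrt\kappa/2)$ gives

$$
\kappa\|\mathcal A^{-1}\|_{L^\infty\to L^\infty}\le\varrho:=1-1/\cosh(\sqrt\kappa/2)<1. \tag{3}
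$$

**Proposition 2.1.** *The solution operator $\mathcal S:V'\to V$ of (2) is well defined and positively homogeneous, and*

$$
C^{-1}\|f-g\|_{V'}\le\|\mathcal Sf-\mathcal Sg\|_V\le C\|f-g\|_{V'}.
$$

*For bounded data, $\|\mathcal Sf-\mathcal Sg\|_\infty\le C\|f-g\|_\infty$ and $\|\mathcal Sf\|_{C^{1,1/2}(\mathbb R^d)}\le C\|f\|_\infty$.*

*Proof.* The operator in (2) is positively homogeneous, strongly monotone and Lipschitz, which gives the first assertions. By (3), $\mathcal A^{-1}\Phi$ is a contraction in $L^\infty$, which gives the $L^\infty$-estimate. Hence the extension of $\mathcal Sf$ has a Laplacian bounded by $C\|f\|_\infty$ on $\mathbb R^d$, and interior regularity [12] applies. □

### 2.1 A Barrier for Linear Reduced Spaces

We first confirm that linear spaces cannot reach arbitrary order. The proof adapts the orthogonality argument used for transport problems in [18].

**Proposition 2.2.** *There are $b_1,b_2\in C^\infty(\overline\Omega)$ and $c>0$ such that the states $y_t$ with right-hand sides $(1-t)b_2-tb_1$ satisfy*

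$$
\sup_{t\in[0,1]}\operatorname{dist}_V(y_t,V_\ell)\ge c\,\ell^{-5/2}
$$

*for every subspace $V_\ell\subset V$ of dimension $\ell\ge1$.*

*Proof.* Let $\psi=\prod_{i\ge2}\sin(\pi x_i)$, $\omega=(d-1)\pi^2$ and $b_i=\beta_i(x_1)\psi$, with nonnegative, nonzero $\beta_1\in C_c^\infty(0,\frac14)$ and $\beta_2\in C_c^\infty(\frac34,1)$. Then $y_t=Y_t(x_1)\psi$, where

$$
-Y_t''+\omega Y_t+a\max\{0,Y_t\}=(1-t)\beta_2-t\beta_1 .
$$

Since $Y_0>0>Y_1$ in $(0,1)$, every $\theta\in[\frac14,\frac34]$ is a zero of some $Y_t$. Hopf's lemma on $(0,\theta)$ or on $(\theta,1)$ gives $Y_t'(\theta)>0$. By compactness, $Y_t'(\theta)\ge c_0>0$ for all such pairs $(t,\theta)$. On $[\frac14,\frac34]$ we have $Y_t'=Y_t'(\theta)\phi(\cdot-\theta)$, where $\phi(s)=\cosh(\sqrt\omega\,s)$ for $s\le0$ and $\phi(s)=\cosh(\sqrt{\omega+a}\,s)$ for $s\ge0$.

Let $E$ be the kernel of $(\partial^2-\omega)(\partial^2-\omega-a)$. We have $\phi(s)-\cosh(\sqrt\omega\,s)=\frac a2\max\{0,s\}^2+O(s^4)$. After rescaling $(-r,r)$ to $(-1,1)$, the space $E$ tends to the cubic polynomials as $r\to0$. Therefore $\operatorname{dist}_{L^2(-r,r)}(\phi,E)\ge cr^{5/2}$ for $r\le1$.

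Split $[\frac14,\frac34]$ into $2\ell$ equal intervals $J_j$ with midpoints $\theta_j$. Let $e_j\in L^2(J_j)$ be the normalized component of $\phi(\cdot-\theta_j)$ orthogonal to $E$, extended by zero. For $i\ne j$, the function $\phi(\cdot-\theta_i)$ agrees on $J_j$ with an element of $E$. Thus the contraction

$$
V\to\mathbb R^{2\ell},\qquad v\mapsto(\langle\partial_1v,e_j\psi\rangle_{L^2})_j,
$$

maps $2\ell$ of the states to multiples of the $2\ell$ unit vectors, each of length at least $c\,\ell^{-5/2}$. A subspace of dimension at most $\ell$ has distance at least $2^{-1/2}$ from one of the unit vectors. □

### 2.2 Rational Functions and Their Integrals

Let $I:=[-1,1]$ and $N\ge2$. A polynomial has *size at most $N$* if its degree is at most $N$ and the moduli of its coefficients sum to at most $e^N$. We define

$$
\mathcal R_N(I^k):=\{P/Q:\ P,Q\text{ real and of size at most }N,\ Q\ge1\text{ on }I^k\}.
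$$

On other boxes, $\mathcal R_N$ is defined by affine scaling. Its elements are bounded by $e^N$. We write $\operatorname{poly}(N)$ for a bound $N^C$, where $C$ may also depend on the number of variables.

By clearing denominators, the following operations lead from $\mathcal R_N$ to $\mathcal R_{\operatorname{poly}(N)}$ at cost $\operatorname{poly}(N)$:

- sums and products of $\operatorname{poly}(N)$ elements,
- division by an element that is at least $e^{-N}$,
- substitution into a quotient of real polynomials of size at most $N$ whose denominator is at least $e^{-N}$ on the substituted values.

Likewise, a determinant of order $N$ with polynomial entries of size $N$ has size $\operatorname{poly}(N)$. It is computable at that cost by evaluation and interpolation. Since the classes increase with $N$, the accuracy $e^{-N}$ in the statements below can always be improved to $e^{-\operatorname{poly}(N)}$.

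We use the following version of Newman's approximation [17]. For $L\in\mathbb N$, let

$$
\Pi_L(w):=\prod_{k=-L}^L(e^k+w)^{4L^2},\qquad \nu_L(w):=\frac{\Pi_L(w)-\Pi_L(-w)}{\Pi_L(w)+\Pi_L(-w)} .
$$

Numerator and denominator have size $O(L^4)$.

**Lemma 2.3.**
1) *If $w\in\mathbb C$, $e^{-L}\le|w|\le e^L$ and $|\operatorname{Re}w|\ge|w|/L$, then $|\nu_L(w)-\operatorname{sgn}\operatorname{Re}w|\le4e^{-L}$, and the denominator has modulus at least $\frac12$.*
2) *On $\mathbb R$, the denominator is at least 1 and $|\nu_L|\le1$. Moreover, $\big||t|-t\nu_L(t)\big|\le4e^{-L}\max\{1,|t|\}$ for $|t|\le e^L$.*

*Proof.* By symmetry, let $\operatorname{Re}w\ge0$. Then $|\Pi_L(w)|\ge1$ and $|e^k-w|\le|e^k+w|$ for all $k$. In case 1), choose $k$ with $|k-\log|w||\le\frac12$. Then

$$
\left|\frac{e^k-w}{e^k+w}\right|^2=1-\frac{4e^k\operatorname{Re}w}{|e^k+w|^2}\le1-\frac1{2L}.
$$

Hence $|\Pi_L(-w)/\Pi_L(w)|\le e^{-L}$, which proves 1). Part 2) follows from 1) and from $\Pi_L\ge0$ on $\mathbb R$. □

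To integrate by residues, we must decide in which half-plane a pole lies. Poles may be exponentially close to the real axis, so Lemma 2.3 cannot do this directly. The next lemma reduces the decision to coarse tests on angles. For $w\neq0$, put $\angle w:=\arcsin(|\operatorname{Im}w|/|w|)$.

**Lemma 2.4.** *Let $z$ be a nonreal root of a real polynomial $q$ of degree $n$, and let $0<\theta\le\frac1{10}$. Assume that $w_k:=q^{(k)}(z)\ne0$ and $\angle w_k\ne\theta$ for $1\le k\le n$. Set*

$$
s_k^\pm:=\operatorname{sgn}\operatorname{Im}(e^{\pm\mathrm i\theta}w_k),\qquad U_k:=\tfrac12(s_k^++s_k^-),\qquad H_k:=\tfrac12(s_k^+-s_k^-).
$$

*Then*

$$
\operatorname{sgn}\operatorname{Im}z=\sum_{k=1}^{n-1}U_kH_{k+1}\prod_{j=k+2}^nH_j^2 . \tag{4}
$$

*Proof.* Let $b=\operatorname{Im}z$ and $w_0=w_{n+1}=0$. We expand $q^{(k)}(\bar z)=\overline{w_k}$ around $z$. For $0\le k<n$, this gives

$$
\operatorname{Im}w_k=b\,w_{k+1}(1+e_k),\qquad e_k:=\sum_{l=2}^{n-k}\frac{w_{k+l}(-2\mathrm ib)^{l-1}}{w_{k+1}\,l!}. \tag{5}
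$$

Call $k$ *admissible* if $|bw_{j+1}|\le|w_j|/5$ for all $k<j\le n$. In that case $|e_k|\le\sum_{l\ge2}(2/5)^{l-1}/l!<\frac14$.

The index $n-1$ is admissible. If $k\ge1$ is admissible and $\angle w_k<\theta$, then (5) yields $|bw_{k+1}|\le\frac43\theta|w_k|\le|w_k|/5$, so $k-1$ is admissible too. The index 0 is not admissible, because (5) would give $0=bw_1(1+e_0)\neq0$.

Hence there is a largest $k\in\{1,\dots,n-1\}$ with $\angle w_k>\theta$, and it is admissible. Note that $\angle w_n=0$. By (5), the real number $\operatorname{Im}w_k/b$ differs from $\operatorname{Re}w_{k+1}$ by at most $|w_{k+1}|/4<|\operatorname{Re}w_{k+1}|$. Thus

$$
\operatorname{sgn}b=\operatorname{sgn}\operatorname{Im}w_k\cdot\operatorname{sgn}\operatorname{Re}w_{k+1}.
$$

Finally, $(U_j,H_j)$ equals $(\operatorname{sgn}\operatorname{Im}w_j,0)$ if $\angle w_j>\theta$, and $(0,\operatorname{sgn}\operatorname{Re}w_j)$ otherwise. So only the $k$-th term of (4) is nonzero, and it equals $\operatorname{sgn}b$. □

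Lemma 2.4 will give many candidate formulas, most of which are accurate at any given point. We combine them by a rational substitute for the median.

**Lemma 2.5.** *Let $\varepsilon>0$, and suppose that at least three quarters of the real numbers $r_1,\dots,r_J$ lie within $\varepsilon$ of $F$. With $\alpha_i:=\prod_j(1+\varepsilon^{-2}(r_i-r_j)^2)^{-1}$, we have*

$$
\Big|\frac{\sum_i\alpha_ir_i}{\sum_i\alpha_i}-F\Big|\le45\varepsilon .
$$

*Proof.* We may assume $F=0$, $\varepsilon=1$ and $|r_1|\le1$. Consider an index $i$ with $t:=|r_i|\ge30$. The quotient $(1+(r_1-r_j)^2)/(1+(r_i-r_j)^2)$ is at most $20/t^2$ if $|r_j|\le1$. For every $j$, it is at most $2(1+(r_1-r_i)^2)\le5t^2$. Therefore

$$
\alpha_i/\alpha_1\le(20/t^2)^{3J/4}(5t^2)^{J/4}\le(15/t)^J .
$$

These indices contribute at most $15J2^{1-J}\le15$ to the weighted mean, and the others at most 30. □

The following result is the main tool of the paper.

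**Proposition 2.6.** *Let $r\ge0$ and $R\in\mathcal R_N(I^{r+1})$. With $\operatorname{poly}(N)$ operations, one can compute $\tilde R\in\mathcal R_{\operatorname{poly}(N)}(I^r)$ such that*

$$
\Big|\tilde R(x)-\int_{-1}^1R(x,t)\,\mathrm dt\Big|\le e^{-N}\qquad\text{for all }x\in I^r .
$$

*Proof. Step 1: Passage to the real line.* With $s=2\xi/(1+\xi^2)$ and $c=(1-\xi^2)/(1+\xi^2)$,

$$
\int_{-1}^1R(x,t)\,\mathrm dt=\int_{\mathbb R}R(x,s)\,|c|\,\frac{\mathrm d\xi}{1+\xi^2}.
$$

Replacing $|c|$ by $c\,\nu_{\lceil2N\rceil+4}(c)$ changes the integral by at most $e^{-N}/2$. After clearing powers of $1+\xi^2$, it remains to approximate

$$
F(x):=\int_{\mathbb R}\frac{g(x,\xi)}{q(x,\xi)}\,\mathrm d\xi,\qquad \deg_\xi q=n,\quad\deg_\xi g\le n-2,\quad q\ge(1+\xi^2)^{n/2}.
$$

Here $g$ and $q$ are real polynomials of size at most $M=\operatorname{poly}(N)$, and we take $M\ge N+6$. The leading coefficient $q_*(x)$ of $q(x,\cdot)$ is at least 1. Derivatives below are taken in $\xi$.

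*Step 2: Perturbation.* Put $J=8n^2$ and $\eta=e^{-2M}/(4J)$. For $1\le j,l\le J$, let

$$
q_j:=q+j\eta,\qquad\theta_l:=l/(10J).
$$

Since $|g|/q\le e^M/(1+\xi^2)$, the integral of $g/q_j$ differs from $F$ by at most $e^{-M}$.

Fix $x$. The polynomials $q',\dots,q^{(n-1)}$ have at most $n^2$ zeros $\zeta$ in total. Call $j$ *good* if $|q_j(\zeta)|\ge\eta/2$ for all of them. Each $\zeta$ excludes at most one $j$.

By Cauchy's bound and the Gauss–Lucas theorem, all $\zeta$ and all roots $z$ of $q_j$ lie in the disc of radius $e^M+2$. There, $g$ and all derivatives of $q$ are bounded by $E:=n!\,e^M(e^M+2)^n$. For good $j$, we obtain $|z-\zeta|\ge\eta/(2E)$. Factoring $q^{(k)}$ then gives

$$
(\eta/2E)^n\le|q^{(k)}(z)|\le E\qquad(1\le k\le n). \tag{6}
$$

Both bounds are of the form $e^{\pm\operatorname{poly}(N)}$.

Call $(j,l)$ *good* if $j$ is good and each of the $n^2$ numbers $w=q^{(k)}(z)$ satisfies $|\angle w-\theta_l|\ge1/(20J)$. Then

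$$
|\operatorname{Im}(e^{\pm\mathrm i\theta_l}w)|\ge|w|/(40J). \tag{7}
$$

Each $w$ excludes at most one $l$. So at every $x$, the fraction of good pairs is at least $(7/8)^2>3/4$.

*Step 3: Residues.* For a good pair, the roots of $q_j$ are simple and nonreal. Averaging the residue formulas for the two half-planes gives

$$
\int_{\mathbb R}\frac g{q_j}\,\mathrm d\xi=\pi\mathrm i\sum_{q_j(x,z)=0}\operatorname{sgn}(\operatorname{Im}z)\,\frac{g(x,z)}{q'(x,z)} .
$$

Insert (4) with $\theta=\theta_l$, and replace $s_k^\pm$ by $\nu_L(-\mathrm ie^{\pm\mathrm i\theta_l}q^{(k)}(x,z))$. By (6) and (7), Lemma 2.3 applies for a sufficiently large $L=\operatorname{poly}(N)$ that does not depend on $x$. The error in (4) is then at most $16n^2e^{-L}$.

Enlarging $L$, we obtain complex polynomials $A_l,B_l$ in $(x,z)$ of size $\operatorname{poly}(N)$ such that

$$
\Big|F(x)-\sum_{q_j(x,z)=0}\frac{A_l(x,z)}{B_l(x,z)}\Big|\le2e^{-M} \tag{8}
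$$

whenever $(j,l)$ is good at $x$. Here $B_l$ is $q'$ times the squares of the $2n$ denominators of the $\nu_L$. Thus $|B_l|\ge e^{-\operatorname{poly}(N)}$ at the roots in (8).

*Step 4: Elimination of the roots.* Let $D$ bound the degrees of $A_l$ and $B_l$. Form the Sylvester determinant in $z$ of $q_j$ and $B_l+\lambda A_l$, with formal degrees $n$ and $D$. It equals

$$
q_*(x)^D\prod_{q_j(x,z)=0}(B_l+\lambda A_l)(x,z)=D_0(x)+\lambda D_1(x)+O(\lambda^2).
$$

The polynomials $D_0,D_1$ have size $\operatorname{poly}(N)$. Where $(j,l)$ is good, $|D_0|\ge e^{-\operatorname{poly}(N)}$, and the sum in (8) equals $D_1/D_0$. For a sufficiently small $\gamma=e^{-\operatorname{poly}(N)}$, the function

$$
R_{jl}:=\frac{\operatorname{Re}(D_1\overline{D_0})}{|D_0|^2+\gamma}\in\mathcal R_{\operatorname{poly}(N)}(I^r)
$$

therefore satisfies $|R_{jl}(x)-F(x)|\le3e^{-M}$ at these points.

*Step 5: Averaging.* Let $\tilde R$ be the weighted mean of Lemma 2.5, formed from all $J^2$ functions $R_{jl}$ with $\varepsilon=3e^{-M}$. The weights are at least $e^{-\operatorname{poly}(N)}$, so $\tilde R\in\mathcal R_{\operatorname{poly}(N)}(I^r)$. At every $x$, we have $|\tilde R-F|\le135e^{-M}\le e^{-N}/2$.

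Roots and good pairs enter only the analysis. The construction itself uses only the operations listed before Lemma 2.3, so its cost is $\operatorname{poly}(N)$. □

We also need to pass from uniform approximation to approximation of gradients.

**Lemma 2.7.** *Let $\|v\|_{C^{1,1/2}(3I^d)}\le C$ and $e^{-N}\le\varepsilon\le1$. Let $R\in\mathcal R_N(3I^d)$ satisfy $|R-v|\le C\varepsilon$. From $R$ and $\varepsilon$, one can compute $\tilde R\in\mathcal R_{\operatorname{poly}(N)}(I^d)$ with $\operatorname{poly}(N)$ operations such that*

$$
|\tilde R-v|\le C\varepsilon,\qquad|\nabla(\tilde R-v)|\le\operatorname{poly}(N)\,\varepsilon^{1/3}\qquad\text{on }I^d .
$$

*Proof.* Let $\delta=\varepsilon^{2/3}$, and let $\Gamma$ be the vector of forward difference quotients of $R$ with step $\delta$. Then $|\Gamma-\nabla v|\le C\varepsilon/\delta$ on $2I^d$. Write $R=P/Q$ and $\Gamma=\mathbf P/Q$ with a common denominator $Q\ge1$, and set

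$$
\bar Q(x):=\int_{I^d}Q(x+\delta\zeta)\,\mathrm d\zeta,\qquad
\tilde R(x):=\frac1{\bar Q(x)}\int_{I^d}\big[P(x+\delta\zeta)-\delta\zeta\cdot\mathbf P(x+\delta\zeta)\big]\,\mathrm d\zeta .
$$

Both integrals are polynomials in $x$ and can be computed exactly.

Fix $x_0\in I^d$, and let $v_0$ be the affine Taylor polynomial of $v$ at $x_0$. Put $E=P-v_0Q$ and $\mathbf E=\mathbf P-Q\nabla v_0$. Then $\tilde R-v_0=\bar E/\bar Q$, where $\bar E$ is the second integral with $(E,\mathbf E)$ in place of $(P,\mathbf P)$. On $\omega:=x_0+\delta I^d$, we have $|E|+\delta|\mathbf E|\le C\varepsilon Q$.

The $L^1$ Markov inequality [15], applied in each variable, states that $\|\nabla S\|_{L^1(\omega)}\le C(\deg S)^2\delta^{-1}\|S\|_{L^1(\omega)}$ for every polynomial $S$. Thus, at $x_0$,

$$
|\bar E|\le C\varepsilon\bar Q,\qquad|\nabla\bar E|\le\operatorname{poly}(N)\,\varepsilon\delta^{-1}\bar Q,\qquad|\nabla\bar Q|\le\operatorname{poly}(N)\,\delta^{-1}\bar Q .
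$$

The quotient rule finishes the proof. □

### 2.3 The Reduced Model

Divide $\Omega$ into cubic cells of side $h=1/m$. Let $\mathcal X_N$ be the set of functions that belong to $\mathcal R_N$ on every cell. Each of them is a quotient of two piecewise polynomials of degree at most $N$.

With $\tau:=h^2$ and $T_t:=e^{-t\mathcal A}$, we split

$$
\mathcal A^{-1}=G+\mathcal A^{-1}T_\tau,\qquad G:=\int_0^\tau T_t\,\mathrm dt .
$$

The operator $T_t$ is $e^{-\kappa t}$ times convolution with the heat kernel on $\mathbb R^d$. In $L^\infty$, we therefore have $\|T_t\|\le e^{-\kappa t}$ and

$$
\kappa\|G\|\le1-e^{-\kappa\tau}\le\kappa h^2. \tag{9}
$$

Let $f\in L^\infty(\Omega)$. For $z\in L^\infty(\Omega)$, define the *decoder* $\mathcal D(z)$ as the unique solution $u$ of $u=z+G\Phi(u)$. The *reduced equation* is

$$
z=\Lambda(z):=\mathcal A^{-1}T_\tau\Phi(\mathcal D(z)). \tag{10}
$$

**Lemma 2.8.** *In $L^\infty$, the map $\mathcal D$ is $e^{\kappa\tau}$-Lipschitz and $\Lambda$ is $\varrho$-Lipschitz. If $y$ solves (2), then $z^*:=T_\tau y$ solves (10) and $\mathcal D(z^*)=y$.*

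*Proof.* The first bound follows from (9). By (3), the Lipschitz constant of $\Lambda$ is at most $(\varrho/\kappa)e^{-\kappa\tau}\kappa e^{\kappa\tau}=\varrho$. Finally, $y=\mathcal A^{-1}\Phi(y)$ implies $z^*=\mathcal A^{-1}T_\tau\Phi(y)$ and $y=z^*+G\Phi(y)$. □

By (9), each fixed point step for the decoder gains a factor $\kappa h^2$. The next lemma shows that such a step can be carried out on the given mesh.

**Lemma 2.9.** *Let $u\in\mathcal X_N$ and $e^{-N}\tau\le t\le\tau$. Let $\omega\subset\mathbb R^d$ be an axis-parallel cube with side length in $[h,6h]$. With $\operatorname{poly}(N)$ operations, one can compute elements of $\mathcal R_{\operatorname{poly}(N)}(\omega)$ that approximate $T_tu$ and $Gu$ uniformly on $\omega$ to accuracy $e^{-N}$.*

*Proof.* Measuring lengths in units of $h$, we have

$$
T_{\rho^2\tau}u(x)=\int_{\mathbb R^d}\frac{e^{-v}u(\xi)}{(4\pi\rho^2)^{d/2}}\,\mathrm d\xi,\qquad v=\kappa\tau\rho^2+\frac{|x-\xi|^2}{4\rho^2},\qquad Gu=2\tau\int_0^1\rho\,T_{\rho^2\tau}u\,\mathrm d\rho .
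$$

Since $|u|\le e^N$, we may omit the range $\rho<e^{-CN}$ and all cells farther than $CN$ from $\omega$, at an error of at most $e^{-N}/3$.

Let $S_n(v)=\sum_{k\le n}v^k/k!$. Then $0\le1/S_n(v)-e^{-v}\le2^{-n}$ for $v\ge0$, cf. [6]. Indeed, the difference is $(e^v-S_n)/(e^vS_n)$, and for $j>n$ the coefficient of $v^j$ in $e^vS_n$ is at least $2^n/j!$. Replacing $e^{-v}$ by $1/S_n(v)$, with $n$ a sufficiently large multiple of $N$, costs another $e^{-N}/3$.

On each of the $O(N^d)$ remaining cells, the integrand now belongs to $\mathcal R_{\operatorname{poly}(N)}$ as a function of $(x,\xi,\rho)$. Apply Proposition 2.6 at most $d+1$ times, with sufficient accuracy, and sum over the cells. □

For an integer $L\ge\log m$, we discretize the reduced variable in

$$
Z:=\operatorname{span}\Big\{\prod_{i=1}^d\sin(\pi k_ix_i):\ 1\le k_i<mL\Big\}.
$$

Let $\mathcal I$ be interpolation into $Z$ on the uniform grid of width $1/(mL)$. It maps each higher sine mode to zero or, up to sign, to a basis function of $Z$. The sine coefficients of $u$ are bounded by $2^d\|u\|_\infty$. For $m$ larger than a constant depending on $d$, it follows that

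$$
\|T_\tau u-\mathcal IT_\tau u\|_\infty\le2^{d+1}\|u\|_\infty\sum_{|k|_\infty\ge mL}e^{-\pi^2|k|^2/m^2}\le2^{d+1}m^de^{-4L^2}\|u\|_\infty\le e^{-6L}\|u\|_\infty . \tag{11}
$$

Errors in the nodal values are amplified by $\mathcal I$ by a factor of at most $(2mL)^d\le e^{CL}$.

In Algorithm 1, the symbol $\approx$ denotes an assignment with uniform error at most $\varepsilon$.

---

**Algorithm 1: Rational Reduced Model for (2).**

**Require:** Integers $m,K,L$ and data $f,a_\pm\in\mathcal X_L$

**Return:** Piecewise rational function $y_h\in V$

1. Set $\varepsilon=h^{6K}$ and $z=0$.
2. Repeat $\lceil6L/\log(1/\varrho)\rceil+1$ times:
   - (a) Compute cellwise Taylor polynomials $\hat z\approx z$, and set $u=\hat z$.
   - (b) Repeat $6K$ times: $u\approx\hat z+G\Phi(u)$, using Lemmas 2.3 and 2.9.
   - (c) Compute $z\in Z$ with $z\approx\mathcal A^{-1}\mathcal IT_\tau\Phi(u)$.
3. For each mesh vertex $x_i$, compute a rational function $R\approx T_{\varepsilon^2\tau}u$ on $x_i+3hI^d$. Apply Lemma 2.7 to obtain $R_i$ on $x_i+hI^d$. Replace $R_i$ by its odd part with respect to each face of $\Omega$ that contains $x_i$.
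4. Return $y_h=\sum_i\varphi_iR_i$, where the $\varphi_i$ are the multilinear hat functions.

---

### 2.4 Error and Complexity Analysis

**Theorem 2.10.** *Let Assumption 1.1 hold. There are $C_0\ge2$ and $m_0$, depending only on $d$ and $a$, with the following property. Let $m\ge m_0$, $K\ge1$ and $L\ge K\log m$ be integers. Let $f,a_\pm\in\mathcal X_L$ with $|f|\le1$ and $0\le a_\pm\le a$, and let $y$ solve (2). Put*

$$
N:=L^{C_0^K}.
$$

*Then Algorithm 1 uses at most $Nh^{-d}$ operations and returns $y_h\in V\cap\mathcal X_N$ with*

$$
\|y-y_h\|_{W^{1,\infty}(\Omega)}\le Nh^K .
$$

*Proof.* Note that $\varepsilon\ge e^{-6L}$. We take $m_0$ so large that $L\ge2$, (11) holds, and $\kappa h^2\le h\le\frac12$.

*Step 1: Accuracy of the iteration.* By Proposition 2.1, $c_*:=\|z^*\|_\infty\le C$. Suppose that a sweep of line 2 starts with $\|z-z^*\|_\infty\le c_*+1$. Then $z$ and $\mathcal D(z)$ are bounded by $C$. By (9), each update $u\mapsto u^+$ in (b) satisfies

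$$
\|u^+-\mathcal D(z)\|_\infty\le h\|u-\mathcal D(z)\|_\infty+2\varepsilon .
$$

After $6K$ updates, $\|u-\mathcal D(z)\|_\infty\le C\varepsilon$. By (11), the result $z^+$ of (c) is within $C_1\varepsilon$ of $\Lambda(z)$, where $C_1=C_1(d,a)$. Lemma 2.8 gives

$$
\|z^+-z^*\|_\infty\le\varrho\|z-z^*\|_\infty+C_1\varepsilon .
$$

Enlarge $m_0$ so that $C_1\varepsilon\le1-\varrho$. Then the assumed bound holds for all sweeps by induction. After $j$ sweeps, the error is at most $\varrho^jc_*+C\varepsilon$. The last sweep thus starts with $\|z-z^*\|_\infty\le C\varepsilon$, and it produces $u$ with

$$
\|u-y\|_\infty\le C\varepsilon .
$$

*Step 2: Size and cost of the iteration.* In the reference coordinates of a cell, Bernstein's inequality gives $|\partial^\alpha z|\le C(2L)^{|\alpha|}$. The Taylor coefficients of order $j$ therefore have moduli summing to at most $C(2dL)^j/j!$. So degree $CL$ suffices in (a), and $\hat z\in\mathcal X_{CL}$. For each $\alpha$, the derivatives at all cell centers are found by fast Fourier transforms. Hence (a) costs $\operatorname{poly}(L)\,m^d$.

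Let $u\in\mathcal X_{N'}$ with $N'\ge L$. Write $\max\{0,u\}$ and $\min\{0,u\}$ as $(u\pm|u|)/2$. By Lemma 2.3, we can approximate $\Phi(u)$ in $\mathcal X_{\operatorname{poly}(N')}$ to any accuracy $e^{-CL}$. By Lemma 2.9, the next iterate in (b) then lies in $\mathcal X_{\operatorname{poly}(N')}$ and costs $\operatorname{poly}(N')$ per cell. After $6K$ updates, size and cost per cell are at most $N_1:=L^{C^K}$.

In (c), Lemmas 2.3 and 2.9 provide the nodal values of $T_\tau\Phi(u)$ to any accuracy $e^{-CL}$, which compensates for the amplification by $\mathcal I$. A fast sine transform applies $\mathcal I$, and $\mathcal A^{-1}$ is diagonal on $Z$. The cost is $\operatorname{poly}(N_1)\,m^d$.

Only $z\in Z$ is passed from one sweep to the next. Sizes therefore do not accumulate over the $O(L)$ sweeps, and the total cost of line 2 is $\operatorname{poly}(N_1)\,m^d$.

*Step 3: The conforming approximation.* The extension of $y$ is bounded in $C^{1,1/2}(\mathbb R^d)$. In particular,

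$$
\|T_{\varepsilon^2\tau}u-y\|_\infty\le\|u-y\|_\infty+\|T_{\varepsilon^2\tau}y-y\|_\infty\le C\varepsilon .
$$

We use Lemma 2.9, and then Lemma 2.7 in the variable $(x-x_i)/h$. This gives $R_i\in\mathcal R_{\operatorname{poly}(N_1)}$ at cost $\operatorname{poly}(N_1)$, with

$$
|R_i-y|\le C\varepsilon,\qquad|\nabla(R_i-y)|\le\operatorname{poly}(N_1)\,\varepsilon^{1/3}/h\qquad\text{on }x_i+hI^d .
$$

Taking odd parts preserves these bounds, because $y$ is odd across each face.

The function $y_h$ is continuous and belongs to $\mathcal X_{\operatorname{poly}(N_1)}$. On a face of $\Omega$, only the vertices of that face contribute, and their $R_i$ vanish there. Hence $y_h\in V$. Since $y_h-y=\sum_i\varphi_i(R_i-y)$ and $\varepsilon^{1/3}/h=h^{2K-1}\le h^K$, the claim follows for $C_0$ large enough. □

For fixed $K$ and $L=O(|\log h|)$, the number $N$ is a power of $|\log h|$. The convergence rate is therefore determined by the data alone.

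**Corollary 2.11.** *Let Assumption 1.1 hold, and let $y\in V$ solve $-\Delta y+a\max\{0,y\}=f$. Consider meshes with $m\ge m_0$ that refine the blocks.*

1) *Let $s\in\mathbb N_0$, and let $f$ be blockwise $H^s$. From the $O(h^{-d})$ cellwise moments of $f$ of degree at most $s$, one can compute a piecewise rational $y_h\in V$ with $h^{-d}|\log h|^{C_s}$ operations such that*
$$
\|y-y_h\|_V\le C_sh^{s+1}\|f\|_{H^s}.
$$
*The constant $C_s$ depends only on $s$, $d$ and $a$.*
2) *Every deterministic method that uses $n$ linear functionals of $f$, even adaptively chosen ones, has a worst-case $V$-error of at least $c_sn^{-(s+1)/d}$ on the unit ball of $H^s(\Omega)$.*
3) *Let $f$ be blockwise analytic and given by point values. For small $\varepsilon$, the accuracy $\|y-y_h\|_V\le\varepsilon$ is reached with $\varepsilon^{-C/\log\log(1/\varepsilon)}$ operations.*

*Proof.* 1) Let $f_h$ be the $L^2$-projection of $f$ onto the piecewise polynomials of degree $s$. The standard duality argument gives $\|f-f_h\|_{V'}\le C_sh^{s+1}\|f\|_{H^s}$.

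Let $\lambda$ be the largest sum of moduli of the coefficients of $f_h$ on a cell, in reference coordinates. Then $\lambda\le C_sh^{-d/2}\|f\|_{L^2}$. If $\lambda=0$, take $y_h=0$. Otherwise, apply Theorem 2.10 to $f_h/\lambda$ with $K=s+d+2$ and $L=\lceil K\log m\rceil$, and multiply the result by $\lambda$. Since $\lambda Nh^K\le C_sh^{s+1}\|f\|_{L^2}$, Proposition 2.1 gives the claim.

2) The $n$ functionals used for the input 0 vanish on some $f$ with $\|f\|_{H^s}=1$ in the span of the first $n+1$ sine eigenfunctions. The method returns the same output for 0 and for $f$. But $\|\mathcal Sf-\mathcal S0\|_V\ge C^{-1}\|f\|_{V'}\ge2c_sn^{-(s+1)/d}$.

3) Put $\lambda=\log(1/\varepsilon)$. Chebyshev interpolation of degree $O(\lambda)$ on the blocks approximates $f$ uniformly to accuracy $\varepsilon^2$. After division by a constant, the interpolant is bounded by 1. It then has size $O(\lambda)$ on every cell, as is seen from its Chebyshev expansion there.

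Choose $K=\lfloor\log\lambda/(2\log C_0)\rfloor$ and the smallest admissible $m\ge e^{2\lambda/K}$. Theorem 2.10 applies with $L=O(\lambda)$, and $\log N=O(\sqrt\lambda\log\lambda)$. The error is $O(N\varepsilon^2)\le\varepsilon$, and the cost is $Nm^d\le e^{C\lambda/\log\lambda}$. □

**Remark 2.12.** The numerator and denominator of $y_h$ in 1) belong to a linear space of dimension $\ell\le h^{-d}|\log h|^{C_s}$ that does not depend on $f$. For the family in Proposition 2.2, elements of $\ell$-dimensional spaces converge at best like $\ell^{-5/2}$. Quotients of two elements of suitable $\ell$-dimensional spaces converge faster than every power of $1/\ell$.

## 3 MOR for the Optimal Control Problem

Let $y(\mu)$ and $p(\mu)$ solve the first two equations of (1). We write

$$
\hat{\mathcal J}(\mu):=\mathcal J(y(\mu),\mu),\qquad g(\mu):=\mathcal B^*p(\mu)+\sigma\mathsf A\mu
$$

for the reduced cost and the residual of the third equation. In this section, constants may depend on the data and on a compact parameter set $\mathcal P\subset\mathbb R^{n_c}$, but not on $\mu\in\mathcal P$.

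### 3.1 Cost Functional and Adjoint State

**Theorem 3.1.** *Let Assumption 1.1 hold, and let $b_1,\dots,b_{n_c},y^d$ be blockwise smooth and given by point values. For every $\delta>0$ there is $C_\delta$ with the following property. For $\mu\in\mathcal P$ and $0<\varepsilon<1$, one can compute piecewise rational $y_h,p_h\in V$, a number $\hat{\mathcal J}_h(\mu)$ and a vector $g_h(\mu)$ with $C_\delta\varepsilon^{-\delta}$ operations such that*

$$
\|y(\mu)-y_h\|_V+|\hat{\mathcal J}(\mu)-\hat{\mathcal J}_h(\mu)|\le\varepsilon, \tag{12}
$$

$$
\|p(\mu)-p_h\|_V+|g(\mu)-g_h(\mu)|\le C\big(\varepsilon+|\{|y(\mu)|\le\varepsilon\}|^{1/2}\big). \tag{13}
$$

*Suppose in addition that there are $c,\gamma>0$ with*

$$
|\{|y(\mu)|\le t\}|\le ct^\gamma\qquad\text{for all }\mu\in\mathcal P,\ 0<t\le1. \tag{14}
$$

*Then the right-hand side of (13) can be replaced by $\varepsilon$, with $C_\delta$ depending also on $c$ and $\gamma$.*

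*Proof.* Fix $K\ge1+2d/\delta$, and choose $h\asymp c_K\varepsilon^{1/(K-1)}$ with $c_K$ sufficiently small. Cellwise polynomial interpolation of fixed degree gives $b_{i,h}$ and $y_h^d$ with uniform errors $O(h^K)$.

After normalization by a constant, Theorem 2.10 applies to $\sum_i\mu_ib_{i,h}$ with $L=O(|\log h|)$. Since $Nh^K=O(h^{K-1})$, Proposition 2.1 gives

$$
\|y-y_h\|_V+\|y-y_h\|_\infty\le\varepsilon/C',
$$

where $C'\ge2$ can be made as large as needed through $c_K$. We integrate $(y_h-y_h^d)^2$ cell by cell with Proposition 2.6. This proves (12).

Next, let $\chi=\mathbb 1_{\{y>0\}}$ and $\chi_h:=\frac12(1+\nu_{L'}(y_h))$. Here $L'=O(|\log h|)$ is chosen with $e^{-L'}\le\varepsilon/2$ and $e^{L'}\ge\|y_h\|_\infty$. By Lemma 2.3, $0\le\chi_h\le1$, and $|\chi_h-\chi|\le\varepsilon$ on $\{|y|>\varepsilon\}$. Let $\tilde p\in V$ solve

$$
-\Delta\tilde p+a\chi_h\tilde p=y_h-y_h^d .
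$$

This is (2) with $a_\pm=a\chi_h$. Its data are bounded, and their size is a power of $|\log h|$. A second application of Theorem 2.10 therefore gives $p_h$ with $\|\tilde p-p_h\|_V\le\varepsilon$. Moreover, $\|\tilde p\|_\infty\le C$ and

$$
(-\Delta+a\chi)(p-\tilde p)=(y-y_h)-(y^d-y_h^d)+a(\chi_h-\chi)\tilde p .
$$

Testing with $p-\tilde p$ proves (13) for the adjoint. The residual follows by integrating $b_{i,h}p_h$ with Proposition 2.6. The total cost is $h^{-d}$ times a power of $|\log h|$, and hence $O(h^{-2d})=O(\varepsilon^{-\delta})$.

Under (14), we may assume $\gamma\le1$. Apply the result with a small multiple of $\varepsilon^{2/\gamma}$ in place of $\varepsilon$, and with $\gamma\delta/2$ in place of $\delta$. □

Every minimizer of (P) lies in $\mathcal P=\{\sigma\|\mu\|_{\mathsf A}^2\le\|y^d\|_{L^2}^2\}$, cf. [1, Remark 3.2]. By (12), a control that minimizes $\hat{\mathcal J}_h$ on this set up to $\varepsilon$ is globally $3\varepsilon$-optimal for (P). This conclusion does not use (14).

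### 3.2 Verification of the Sublevel Set Condition

Any positive exponent in (14) suffices. This makes it possible to check the condition from the data, without excluding critical points of $y$ on its zero set.

**Proposition 3.2.** *Let Assumption 1.1 hold, and let the $b_i$ be blockwise analytic. Suppose that for every $\mu$ in the compact set $\mathcal P$, the function $\mathcal B\mu$ vanishes identically on no block. Then (14) holds.*

*Proof.* We use the one-dimensional sublevel set estimate, see [3]. If $|v^{(k)}|\ge\beta>0$ on an interval and $k\ge1$, then

$$
|\{|v|\le t\}|\le C_k(t/\beta)^{1/k}. \tag{15}
$$

Let $f=\mathcal B\mu$. At each point of a closed block and each $\mu\in\mathcal P$, some directional derivative of $f$ of finite order is nonzero. It stays bounded away from zero in a neighborhood of that point and parameter. By (15), Fubini's theorem and compactness, there is $\gamma_0\in(0,1]$ with $|\{|f|\le\lambda\}|\le C\lambda^{\gamma_0}$, uniformly on $\mathcal P$.

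It suffices to consider small $t$. Put $\lambda=t^{1/17}$. We discard the set $\{|f|\le\lambda\}$ and all points within distance $\lambda$ of a block boundary. Their total measure is at most $C\lambda^{\gamma_0}$.

On each block, $\Delta y=a\max\{0,y\}-f$ is uniformly Lipschitz. The interior Schauder estimate [12] bounds the $C^{0,1/2}$-seminorm of $D^2y$ by $C\lambda^{-5/2}$ at distance at least $\lambda/2$ from the block boundary.

Tile the blocks by cubes of side $r\asymp c_1\lambda^7$ with $c_1$ small. Suppose that such a cube contains a remaining point with $|y|\le t$. There, $|\Delta y|\ge\lambda-at\ge\lambda/2$. The oscillation of $D^2y$ on the cube is at most $C\sqrt{c_1}\,\lambda$. Hence $|\partial_i^2y|\ge\lambda/(4d)$ on the whole cube for some $i$.

By (15), the set $\{|y|\le t\}$ occupies a fraction of at most $C(t/\lambda)^{1/2}/r\le C\lambda$ of this cube. Summing over the cubes gives (14) with $\gamma=\gamma_0/17$. □

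**Remark 3.3.** The data of [1, Examples 2.1 and 3.1] are analytic on the four quarters of the unit square. Corollary 2.11 and (12) therefore apply for all parameters. Proposition 3.2 applies on every compact subset of $\{\mu_1\mu_2\ne0\}$.

## 4 Conclusion

On the cube, the max term limits the order of linear reduced models but not that of nonlinear ones. Piecewise rational functions on a uniform mesh attain the optimal rate for $H^s$ data, for every integer $s\ge0$, with work that is optimal up to logarithmic factors. The free boundary is never located, and it need not be regular. For blockwise smooth data, the cost functional of (P) is computable with $\varepsilon^{-o(1)}$ operations, and under (14) so are the adjoint and the stationarity residual.

The proof uses reflections at the faces of the cube and exact real arithmetic, and its logarithmic exponents grow exponentially with the order. We have bounded the cost of one evaluation for (P), not the number of evaluations an optimization method needs. Curved domains and a stable implementation with moderate degrees remain open.
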